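# How Hard Is It to Count the Labelings That Are Compatible with Several AUC Scores?

Claude

*Autonomous unpublished manuscript*

## Abstract

Each AUC score that a contest oracle reports restricts the possible labels of the test set. Whitehill (2017) counted the labelings compatible with one score, using a recursion with $O(n^4)$ states, and asked what can be done with several scores. We determine how far this approach can be improved. For every fixed number $k$ of queries, almost all choices of the queries, and all answers that are not extreme, the smallest recursion has $\Theta(n^{2k+2})$ states, even if it inspects the labels in an adaptive order. If it may miss a $2^{-B}$ fraction of the compatible labelings, the optimum is $\Theta((n^3B)^{(k+1)/2})$. These bounds are unconditional. We then give a Fourier algorithm that computes the fraction of all labelings that are compatible, to $B$ binary places, in time $\tilde O((nB)^{k+2})$ for arbitrary queries. Finally, we show that lowering this exponent below $k-5$, by any method, would beat exhaustive search for cliques in hypergraphs.

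## 1 Introduction and Related Work

Datamining contests let participants submit guesses for a hidden test set and receive a score. Every score is an equation in the hidden labels. An organizer who wants to know how much has leaked needs to count the solutions of these equations, and an attacker would like to list them.

**AUC**: Suppose that a test set has four examples, that a contestant gives them the ranks $(1,2,3,4)$, and that the oracle reports an Area Under the ROC Curve (AUC) of $1/2$. The labels must be $(1,0,0,1)$ or $(0,1,1,0)$. A second submission with ranks $(2,1,3,4)$ scores $3/4$ in the first case and $1/4$ in the second.

For one submission and $n$ examples, Whitehill (2017) counts and lists the compatible labelings with a memoization table of $O(n^4)$ entries. He points out the space cost of listing, and he leaves multiple queries as future work. For $k$ queries, the direct extension of his table has $O(n^{2k+2})$ entries. Could a better order of the examples, a better choice of subproblems, or the omission of unlikely labelings make it smaller? Could a different kind of algorithm do much better?

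**Related work**: Attacks on AUC oracles were studied by Whitehill (2016). The one-query recursion goes back to Mann and Whitney (1947). For one query, a product formula gives the count alone more cheaply (Harding 1984), and Melczer, Panova and Pemantle (2018) found its asymptotics. We know of no earlier tight lower bound on the size of the recursion, even for $k=1$.

Several queries give a 0/1 integer program with few equations. Recent algorithms for programs with few equations include those of Chen, Mao and Zhang (2026) for feasibility and Dadush et al. (2026) for counting. The closest hardness results are the reductions from satisfiability to Subset Sum (Abboud et al. 2019) and to Vector Subset Sum (Bringmann, Dürr and Węgrzycki 2026). Their items may be as large as their targets. Ranks are at most $n$, whereas rank sums have order $n^2$, so those reductions account for $n^k$ but not for $n^{2k}$. They also rely on the Strong Exponential Time Hypothesis, and refutations of the Exponential Time Hypothesis and its counting version have since been announced (see arXiv:2612.34699). None of our theorems assumes these hypotheses. We credit the techniques that we borrow where we use them.

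**Contributions**:

1. We find the optimal size of a recursion up to a constant factor, for every $k$ and every permitted error (Theorem 1). In particular, Whitehill's table is optimal among recursions, and each further query costs a factor of $\Theta(n^2)$.
2. We give an algorithm that uses cancellation, needs almost no memory, and beats every recursion at low precision (Theorem 2).
3. We give a reduction from counting hypergraph cliques that matches the exponent of this algorithm up to an additive constant, at every polynomial precision (Theorem 3). For exact counting it reaches $n^{2k-O(1)}$.

## 2 Notation and Assumptions

Let $[n]=\{1,\dots,n\}$. A labeling $\mathbf y\in\{0,1\}^n$ has $n_1$ ones and $n_0$ zeros. The guesses within a submission are distinct, so the $k$ submissions are permutations $\pi_1,\dots,\pi_k$ of $[n]$, which we call *rankings*. The oracle reports the exact values

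$$\mathrm{AUC}_j(\mathbf y)=\frac{R_j(\mathbf y)-n_1(n_1+1)/2}{n_0n_1},\qquad R_j(\mathbf y)=\sum_i y_i\pi_j(i).\tag{1}$$

Put $D=k+1$ and $a_i=(1,\pi_1(i),\dots,\pi_k(i))\in\mathbb Z^D$. For $U\subseteq[n]$, let $S_U=\sum_{i\in U}y_ia_i$. Once $n_1$ is fixed, the scores determine the *answer vector* $b=(n_1,R_1,\dots,R_k)$, and the compatible labelings form the set

$$\mathcal W=\{\mathbf y:S_{[n]}=b\}.$$

We write $v=|\mathcal W|$. The total number $w$ of labelings with the reported scores is the sum of $v$ over $n_1$.

Let $\Lambda=\mathrm{diag}(1,n,\dots,n)$ and $\bar s=\Lambda^{-1}s$, so that $\bar a_i\in[0,1]^D$. We write $|\cdot|$ for the Euclidean norm, $\|x\|$ for the distance from $x$ to the nearest integer, and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$.

Throughout, $k$ is fixed and $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $k$ and on the parameters $\eta,\kappa$ defined in Section 4. The notation $\tilde O$ hides powers of $\log(nB)$.

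## 3 Recursion Relations

We allow any procedure that splits on the value of one label at a time and memoizes its subproblems. In complexity theory these are called read-once branching programs (Wegener 2000).

**Definition 1.** A **recursion** is a directed acyclic graph with a start state and two terminals, *accept* and *reject*. Each state names an index $i\in[n]$ and has one outgoing edge for each value of $y_i$. No path names an index twice. The recursion is **sound** if it accepts only labelings in $\mathcal W$. Its **error** is the fraction of $\mathcal W$ that it rejects.

The next label to be read may depend on the labels already seen, and we do not charge for constructing the graph. A sound recursion counts its accepted labelings with one addition per state, and it lists them by following paths.

**Example 1.** Let $v(n_0,n_1,d)$ count the labelings for which a single ranking misclassifies $d$ pairs. Subtracting consecutive instances of Whitehill's formula gives

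$$v(n_0,n_1,d)=v(n_0-1,n_1,d)+v(n_0,n_1-1,d-n_0).$$

This splits on the lowest-ranked remaining example, and its states are the entries of his table. For $k$ rankings, the pairs $(i,S_{[i]})$ are the states of a sound recursion with no error. There are $O(n^{2k+2})$ of them.

Call a state *useful* if it lies on a path from the start to *accept*. The following cut-and-paste argument is standard.

**Proposition 1.** *In a sound recursion, every accepting path reads all $n$ labels. All paths from the start to a given useful state read the same set $U$ and have the same partial sum $S_U$.*

*Proof.* If an accepting path skipped a label, two labelings with different values of $n_1$ would be accepted. Now fix a path from the useful state to *accept*, and suppose that it reads $U'$ with partial sum $s'$. Every path from the start to the state can be continued along it. Hence $U=[n]\setminus U'$ and $S_U=b-s'$. ∎

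## 4 Computing the Optimal Number of States

**Intuition**: We feed the recursion random labels that have a small hidden bias. Whichever examples it reads, the bias spreads their partial sum over many values, so no single state is likely to be reached. The bias is also small enough that the unread labels can compensate for it. An accurate recursion therefore cannot reject early, and it must have many useful states.

Some conditions are needed, because repeating a query adds no information and an AUC of $1$ leaves only one labeling for each $n_1$.

**Definition 2.** For $\theta=(\theta_0,\dots,\theta_k)\in\mathbb R^D$, put

$$\langle\theta\rangle=\min\bigl\{1,\ \max(\|\theta_0\|,\,2kn\|\theta_1\|,\dots,2kn\|\theta_k\|)\bigr\}.$$

Let $Q=15!$. The rankings are **$\eta$-regular** if, for all $\theta$ and all $U\subseteq[n]$,

$$\sum_{i\in U}\|a_i\cdot\theta\|^2\ \ge\ \begin{cases}\eta n\langle\theta\rangle^2&\text{whenever }|U|\ge 3n/4,\\ \eta n\langle Q\theta\rangle^2&\text{whenever }|U|\ge n/8.\end{cases}\tag{2}$$

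**Definition 3.** The answer vector is **$\kappa$-interior** if $b=\sum_it_ia_i$ for some real numbers $t_i\in[\kappa,1-\kappa]$.

**Example 2.** For $k=1$, the answer is interior whenever $n_1/n$ and the AUC are bounded away from $0$ and $1$. To see this, mix the constant vector $t_i=n_1/n$ with the labeling of AUC $0$ or the labeling of AUC $1$.

**Proposition 2.** *There is $\eta=\eta(k)>0$ such that $k$ independent uniformly random rankings are $\eta$-regular with probability $1-e^{-\Omega(n)}$. For $k=1$, every ranking is $\eta$-regular.*

*Proof.* Let $\ell\in\{2,16\}$, $Q_\ell=(\ell-1)!$ and $\theta'=Q_\ell\theta$. Define

$$\mathcal A=\{a\in\{1\}\times[n]^k:\|a\cdot\theta\|<t\},\qquad t=\frac{\langle\theta'\rangle}{600kQ_\ell}.$$

We first show that $\mathcal A$ has density at most $1/\ell+1/64$. We may assume that $t>0$.

If the maximum in $\langle\theta'\rangle$ is attained at coordinate $0$, then $Q_\ell\|a\cdot\theta\|\ge\|a\cdot\theta'\|\ge\|\theta'_0\|/2$ for every $a$, so $\mathcal A$ is empty.

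Otherwise, $2kn\|\theta'_j\|\ge\langle\theta'\rangle$ for some $j\ge1$. Take $d=\min\{\lfloor n/64\rfloor,\lfloor1/(2\|\theta'_j\|)\rfloor\}$. Then

$$\|d\theta'_j\|=d\|\theta'_j\|\ge\langle\theta'\rangle/(256k).$$

Every $h\in[\ell-1]$ divides $Q_\ell$, so $\|hd\theta_j\|\ge\|d\theta_j'\|/Q_\ell>2t$. Thus $\mathcal A$ contains at most one of any $\ell$ consecutive terms of a progression with step $d$ in direction $j$. Each line in that direction therefore contains at most $n/\ell+d$ points of $\mathcal A$, which proves the density bound.

We may take $\theta\in[0,1]^D$. The set $\mathcal A$ is determined by the signs of the $n^{O(1)}$ affine functions $a\cdot\theta-z\pm t$ of $(\theta,t)\in\mathbb R^{D+1}$, where $z$ is an integer with $|z|\le Dn+1$. Hence only $n^{O(1)}$ different sets $\mathcal A$ occur.

Each $a_i$ is uniform on $\{1\}\times[n]^k$. For a fixed $\mathcal A$, a transposition in one ranking changes $|\{i:a_i\in\mathcal A\}|$ by at most $2$. By the bounded differences inequality for permutations (McDiarmid 1989), this count exceeds its mean by $n/64$ with probability $e^{-\Omega(n)}$. By a union bound, with probability $1-e^{-\Omega(n)}$ all these counts are at most $(1/\ell+1/32)n$.

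Use $\ell=2$ in the first case of (2) and $\ell=16$ in the second. In both cases, at least $n/32$ indices $i\in U$ have $\|a_i\cdot\theta\|\ge t$, and (2) follows. When $k=1$, the set $\{a_i\}$ does not depend on the ranking. ∎

From here through Theorem 1, the rankings are $\eta$-regular and $b\in\mathbb Z^D$ is $\kappa$-interior. Applying (2) to small multiples of $\Lambda^{-1}\xi$ gives

$$\sum_{i\in U}(\bar a_i\cdot\xi)^2\ge cn|\xi|^2\qquad(\xi\in\mathbb R^D,\ |U|\ge n/8).\tag{3}$$

We use exponential tilting, as in Barvinok and Hartigan (2010). For $\lambda\in\mathbb R^D$, let $\Pr_\lambda$ be the product distribution under which a labeling of $U$ has probability

$$\exp\bigl(\lambda\cdot\bar S_U-\psi_U(\lambda)\bigr),\qquad\psi_U(\lambda)=\sum_{i\in U}\ln(1+e^{\lambda\cdot\bar a_i}).\tag{4}$$

The gradient and Hessian of $\psi_U$ are the mean and covariance of $\bar S_U$. By Definition 3 and (3),

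$$\psi_{[n]}(\lambda)-\lambda\cdot\bar b\ \ge\ \kappa\sum_i|\lambda\cdot\bar a_i|\ \ge\ cn|\lambda|.$$

The left side equals $n\ln2$ at $\lambda=0$, so it has a minimizer $\lambda_*$ with $|\lambda_*|\le C$. Write $\Pr_*=\Pr_{\lambda_*}$. Under $\Pr_*$, the mean of $S_{[n]}$ is $b$, and all members of $\mathcal W$ are equally likely. Define the *deviation*

$$Z_U=\sum_{i\in U}\bigl(y_i-\Pr\nolimits_*(y_i=1)\bigr)\bar a_i.$$

Then $\mathbf y\in\mathcal W$ if and only if $Z_{[n]}=0$. Finally, put $p=n^{-k-D/2}$.

**Proposition 3.** *Let $|\lambda-\lambda_*|\le1$, $|U|\ge n/8$ and $s\in\mathbb Z^D$.*

*(a) The eigenvalues of $\nabla^2\psi_U(\lambda)$ lie in $[cn,Cn]$.*

*(b) $\Pr_\lambda(S_U=s)\le Cp$.*

*(c) If $|U|\ge3n/4$ and $s=\mathbb E_\lambda S_U$, then $\Pr_\lambda(S_U=s)\ge cp$.*

*In particular, $cp\le\Pr_*(\mathcal W)\le Cp$.*

*Proof.* Each label has variance between $c$ and $1/4$, so (a) follows from (3).

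Next, $|\mathbb E_\lambda\,\mathrm e(xy_i)|^2=1-4\,\mathrm{Var}_\lambda(y_i)\sin^2(\pi x)$. Hence $\chi(\theta)=\mathbb E_\lambda\,\mathrm e(\theta\cdot(S_U-s))$ satisfies

$$|\chi(\theta)|\le\exp\Bigl(-c\sum_{i\in U}\|a_i\cdot\theta\|^2\Bigr),\qquad\Pr\nolimits_\lambda(S_U=s)=\int_{[-1/2,1/2]^D}\chi(\theta)\,d\theta.$$

The substitution $\theta=\Lambda^{-1}\xi/\sqrt n$ has Jacobian $p$. On the domain of integration,

$$e^{-cn\langle\theta\rangle^2}\le e^{-cn}+e^{-c|\xi|^2/D},$$

so the integral of the left side is at most $Cp$. The map $\theta\mapsto Q\theta$ preserves the uniform measure on $\mathbb R^D/\mathbb Z^D$. The second case of (2) therefore gives (b).

For (c), let $M\ge1$ be a constant. By the first case of (2), the region $|\xi|>M$ contributes at most $e^{-cn}+p\int_{|\xi|>M}e^{-c|\xi|^2}d\xi$ in absolute value. For $|\xi|\le M$, Taylor expansion of the centered factors gives

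$$\chi(\theta)=\exp\bigl(-2\pi^2\xi^\top\nabla^2\psi_U(\lambda)\xi/n\bigr)+O_M(n^{-1/2}).$$

By (a), the main term contributes at least $cp$, with $c$ independent of $M$. Taking $M$ large and then $n$ large proves (c). ∎

The next proposition shows that a moderate deviation can be repaired.

**Proposition 4.** *There is a constant $c_0>0$ such that every labeling $\mathbf x$ of a set $U$ with $|U|\le n/4$ and $|Z_U|\le c_0n$ satisfies*

$$\Pr\nolimits_*(\mathcal W\mid\mathbf y_U=\mathbf x)\ge cp\,\exp(-C|Z_U|^2/n).$$

*Proof.* Let $U'=[n]\setminus U$, $s=b-S_U$ and $g(\lambda)=\psi_{U'}(\lambda)-\lambda\cdot\bar s$. Then $\nabla g(\lambda_*)=Z_U$. By Proposition 3(a), on the unit ball around $\lambda_*$,

$$g(\lambda)-g(\lambda_*)\ \ge\ -|Z_U||\lambda-\lambda_*|+cn|\lambda-\lambda_*|^2\ \ge\ -C|Z_U|^2/n.$$

If $c_0$ is small, the middle expression is positive on the boundary of the ball. So $g$ has a stationary point $\lambda$ inside the ball, and there $\mathbb E_\lambda S_{U'}=s$. By (4),

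$$\Pr\nolimits_*(S_{U'}=s)=e^{g(\lambda)-g(\lambda_*)}\Pr\nolimits_\lambda(S_{U'}=s).$$

Proposition 3(c) completes the proof. ∎

We hide the bias by averaging over it, as in the method of mixtures (Robbins 1970).

**Proposition 5.** *Let $0<\tau\le1$, and let $\nu$ be the average of $\Pr_\lambda$ over the ball $|\lambda-\lambda_*|\le\tau$. For all $|U|\ge n/8$ and all $s$,*

$$\nu(S_U=s)\le Cp\,(\tau^2n)^{-D/2}.$$

*Proof.* Assume that $s$ is attainable. By (4), $\ln\Pr_\lambda(S_U=s)$ has Hessian $-\nabla^2\psi_U(\lambda)$ as a function of $\lambda$. Let $\hat\lambda$ maximize it over the ball. Its derivative at $\hat\lambda$ toward any other point of the ball is nonpositive. Parts (a) and (b) of Proposition 3 therefore give, throughout the ball,

$$\Pr\nolimits_\lambda(S_U=s)\le Cp\exp(-cn|\lambda-\hat\lambda|^2).$$

The integral of the right side is at most $Cpn^{-D/2}$, and the ball has volume at least $c\tau^D$. ∎

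**Theorem 1.** *Suppose that the $k$ rankings are $\eta$-regular and that the answer vector is $\kappa$-interior. For every $1\le B\le n$, the smallest sound recursion with error at most $2^{-B}$ has*

$$\Theta\bigl((n^3B)^{(k+1)/2}\bigr)$$

*states. The smallest sound recursion with no error has $\Theta(n^{2k+2})$ states. The constants depend only on $k$, $\eta$ and $\kappa$.*

*Proof.* The displayed order is $np^{-1}B^{D/2}$. Since $|\mathcal W|<2^n$, the second assertion is the case $B=n$ of the first.

**Lower bound for bounded $B$**: Fix an integer $\ell\in[n/8,n/4]$. Let $M_\ell$ be the number of useful states whose set $U$, from Proposition 1, has size $\ell$. There are $\Omega(n)$ choices of $\ell$, so it suffices to prove that $M_\ell\ge cp^{-1}B^{D/2}$.

Every accepted labeling passes through one of these states. By Proposition 3(b), the accepted labelings through a state with partial sum $s$ have probability at most

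$$\Pr\nolimits_*(S_U=s)\,\Pr\nolimits_*(S_{[n]\setminus U}=b-s)\le Cp^2.\tag{5}$$

All accepted labelings together have probability at least $\Pr_*(\mathcal W)/2\ge cp$. Thus $M_\ell\ge c/p$. This settles the case $B\le B_0$, for any constant $B_0$.

**Lower bound for $B>B_0$**: Let $\tau=\delta\sqrt{B/n}$. We will choose a small constant $\delta\le1$ and then a large constant $B_0\ge\delta^{-2}$, so that $\tau^2n\ge1$.

Run the recursion on an arbitrary $\mathbf y\in\{0,1\}^n$ until it has read $\ell$ labels. If it stops earlier, read further unread labels, in increasing order of index, until $\ell$ have been read. Call the resulting partial labeling the *prefix* of $\mathbf y$, and let $Z$ be its deviation. The prefixes partition $\{0,1\}^n$ into subcubes. A prefix is *live* if it has an accepted completion.

Fix $\lambda$ with $|\lambda-\lambda_*|\le\tau$. Under $\Pr_\lambda$, the mean of each label differs from its mean under $\Pr_*$ by at most $\sqrt D\tau$. So $Z$ is the final value of a martingale with increments of norm at most $\sqrt D$, plus a drift of norm at most $D\tau n$. Hence

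$$\mathbb E_\lambda|Z|\le\sqrt{Dn}+D\tau n\le2D\tau n.$$

With $T=8D\tau n$, Markov's inequality gives $\Pr_\lambda(|Z|>T)\le1/4$.

Let $\mathcal E$ be the event that $|Z|\le T$ and the prefix is not live. Every labeling in $\mathcal E\cap\mathcal W$ is rejected. For small $\delta$ we have $T\le c_0n$, so Proposition 4 gives

$$\Pr\nolimits_*(\mathcal E)\cdot cp\,e^{-CT^2/n}\ \le\ \Pr\nolimits_*(\mathcal E\cap\mathcal W)\ \le\ 2^{-B}\Pr\nolimits_*(\mathcal W)\ \le\ Cp\,2^{-B}.$$

By (4) and the convexity of $\psi_U$, the ratio of the probabilities of a prefix under $\Pr_\lambda$ and $\Pr_*$ is at most $e^{(\lambda-\lambda_*)\cdot Z}$. Therefore

$$\Pr\nolimits_\lambda(\mathcal E)\le C\,2^{-B}e^{\tau T+CT^2/n}\le C\,2^{-B}e^{C\delta^2B},$$

where $C$ does not depend on $\delta$. For small $\delta$ and large $B_0$, this is at most $1/4$.

The prefix is thus live with probability at least $1/2$ under each such $\Pr_\lambda$, and hence under $\nu$. A live prefix ends at one of the $M_\ell$ useful states. Reaching a given state requires $S_U=s$ for one fixed pair $(U,s)$. Proposition 5 now gives

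$$1/2\le M_\ell\cdot Cp\,(\delta^2B)^{-D/2},$$

as required.

**Upper bound**: Use the states $(i,S_{[i]})$ of Example 1, but reject as soon as $|Z_{[i]}|>T'=C_1\sqrt{nB}$. This leaves $O(n\cdot T'(nT')^k)=O((n^3B)^{D/2})$ states.

For $\mathbf y\in\mathcal W$ we have $Z_{[i]}=-Z_{[n]\setminus[i]}$. So if $\mathbf y\in\mathcal W$ is rejected, a deviation of norm greater than $T'$ occurs on an initial segment of the first half of $[n]$ or on a final segment of the second half. By Hoeffding's maximal inequality, each of these events has $\Pr_*$-probability at most $2De^{-2C_1^2B/D}$. Given the labels in that half, the other half completes the sum $b$ with probability at most $Cp$. Dividing by $\Pr_*(\mathcal W)\ge cp$ bounds the error by $Ce^{-2C_1^2B/D}$. This is at most $2^{-B}$ for a large constant $C_1$. ∎

By Proposition 2 and Example 2, the case $k=1$ covers every ranking whose AUC and class proportions are bounded away from $0$ and $1$. In that range, Whitehill's table of $O(n_0n_1d)$ states is optimal up to a constant factor.

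### 4.1 Allowing overlaps and products

To store the compatible labelings without counting them, one may also use overlapping cases and independent subproblems. The resulting model is a *decomposable negation normal form* (DNNF). This is an AND/OR circuit on the literals in which the inputs of each AND gate involve disjoint sets of variables. For this model the exponent is $3k/2+O(1)$.

**Proposition 6.** *(a) Under the assumptions of Theorem 1, a DNNF that accepts at least half of $\mathcal W$ and nothing outside $\mathcal W$ has size $\Omega(n^{(3k+1)/2})$.*

*(b) For all rankings and answers, some DNNF of size $O(n^{(3k+5)/2})$ accepts exactly $\mathcal W$.*

*Proof.* (a) Bova et al. (2016) show that the set accepted by a DNNF of size $M$ is a union of $O(M)$ product sets. Each product is taken with respect to a partition $(U,[n]\setminus U)$ whose parts have size at least $n/3$. On a product set contained in $\mathcal W$, the sum $S_U$ is constant. So (5) applies, and $M\ge c/p$.

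(b) We use the random ordering idea from knapsack algorithms (Bringmann and Cassis 2023; He and Xu 2024). Fix $\mathbf y\in\mathcal W$ and order the examples at random. Let $Y_i$ be the sum of $y_h\bar a_h-\bar b/n$ over the first $i$ examples $h$. Then $Y_i/(n-i)$ is a martingale, and $\mathbb E|Y_i|^2=O(n)$. Doob's inequality, applied from both ends of the order, gives $\max_i|Y_i|\le C\sqrt n$ with probability at least $1/2$.

For a given order, the recursion that keeps only such partial sums has $O(n^{3D/2})$ states. Since $|\mathcal W|<2^n$, some $n$ orders together cover $\mathcal W$. The OR of their recursions is the required DNNF. ∎

## 5 Counting Without a Table

**Intuition**: A recursion only adds, so it must keep every likely partial sum. Fourier inversion also subtracts, and most of its terms are negligible. We adapt the covariance-shaped lattice and the Fourier sparsity arguments of Diakonikolas, Kane and Stewart (2015a, 2015b), and we locate the significant frequencies by least squares. No assumption on the rankings or the answers is needed.

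**Theorem 2.** *For all rankings and answers and every integer $B\ge1$, the fraction $v/2^n$ can be computed to within $2^{-B}$ in deterministic time $\tilde O(n^{k+1}B^{k+2})$. The fraction $w/2^n$ can be computed to within $2^{-B}$ in time $\tilde O((nB)^{k+2})$. Both computations use space $\tilde O(n+B)$.*

*Proof.* Let $\mathbf y$ be uniform, $S=S_{[n]}$ and $\mu=\mathbb ES$, so that $v/2^n=\Pr(S=b)$. Put $H=\Lambda^2+\sum_ia_ia_i^\top$ and $|\theta|_H^2=\theta^\top H\theta$. Compute a symmetric integer matrix $K$ whose entries are within $1$ of those of $4D\sqrt B\,H^{1/2}$. Since $|\theta|\le|\theta|_H$,

$$3D\sqrt B\,|\theta|_H\le|K\theta|\le5D\sqrt B\,|\theta|_H.\tag{6}$$

**Reducing modulo a lattice**: The set $\Pi=\mu+K[-\frac12,\frac12)^D$ is a fundamental domain of $K\mathbb Z^D$. By (6), each row of $K^{-1}$ has $H$-norm at most $1/(3D\sqrt B)$. Hoeffding's inequality gives

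$$\Pr(S\notin\Pi)\le2De^{-9D^2B/2}\le e^{-2B}.$$

If $b\notin\Pi$, return $0$. Otherwise, $\Pr(S=b)$ is within $e^{-2B}$ of

$$\Pr(S-b\in K\mathbb Z^D)=\frac1{|\det K|}\sum_{\theta\in K^{-1}\mathbb Z^D\cap[0,1)^D}\mathrm e(-b\cdot\theta)\prod_i\frac{1+\mathrm e(a_i\cdot\theta)}2.$$

The sum has $|\det K|$ terms. The term at $\theta$ has modulus at most $e^{-2E(\theta)}$, where $E(\theta)=\sum_i\|a_i\cdot\theta\|^2$. Omitting any set of terms with $E(\theta)>B$ therefore changes the result by at most $e^{-2B}$.

**Finding the remaining terms**: Divide $[0,1)^D$ into $O(n^k)$ half-open boxes, with side $1/(2D)$ in coordinate $0$ and side $1/(2Dn)$ in the other coordinates. Consider a box with center $\theta^\circ$, and let $z_i$ be an integer nearest to $a_i\cdot\theta^\circ$. Throughout the box, $|a_i\cdot\theta-z_i|\le3/4$, which implies $|a_i\cdot\theta-z_i|\le3\|a_i\cdot\theta\|$. So every $\theta$ in the box with $E(\theta)\le B$ satisfies

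$$g(\theta):=|\Lambda(\theta-\theta^\circ)|^2+\sum_i(a_i\cdot\theta-z_i)^2\le10B.$$

Find the minimizer $\hat\theta$ of $g$ by solving a $D\times D$ linear system. Since $g(\theta)=g(\hat\theta)+|\theta-\hat\theta|_H^2$, inequality (6) gives $|K\theta-K\hat\theta|\le16DB$. The vector $K\theta$ is integral, so there are $O(B^D)$ candidates. We keep those that lie in the box.

Each kept term can be evaluated to within $2^{-B}/4$ in time $\tilde O(nB)$. The total error is at most $2e^{-2B}+2^{-B}/4\le2^{-B}$, and the total time is $\tilde O(n^k\cdot B^D\cdot nB)$. The terms are accumulated one at a time, which gives the space bound. For $w$, sum over $n_1$, using $B+\lceil\log_2n\rceil$ in place of $B$. ∎

**Example 3.** Suppose that the true labels are uniformly random. There are $O(n^{2k+1})$ answer vectors, so $v/2^n\ge n^{-2k-2}$ with probability $1-O(1/n)$. Theorem 2 then gives $v$ to relative error $1/n$ in time $\tilde O(n^{k+1})$. Under the assumptions of Theorem 1, a recursion needs $\Omega(n^{3(k+1)/2})$ states to retain even half of $\mathcal W$.

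## 6 Growth of the Running Time for Arbitrary Algorithms

Consider an $r$-uniform hypergraph with $V$ parts of $N$ vertices each, in which every edge meets $r$ different parts. A *clique* is a choice of one vertex from each part such that every $r$ of the chosen vertices form an edge. Exhaustive search counts the cliques in time $O(N^V)$. The hyperclique hypothesis (Lincoln, Vassilevska Williams and Williams 2018) asserts that, for fixed $V>r\ge3$, even detecting a clique requires time $N^{V-o(1)}$. We reduce counting cliques to counting labelings. In this section, implied constants may depend on every fixed parameter, but not on $N$.

**Intuition**: One example moves a rank sum by at most $n$. To use the full range of order $n^2$, we want large blocks of examples to behave as if they shared one label. For odd $z$,

$$\prod_{\zeta:\ \zeta^z=1}(1+\zeta Y)=1+Y^z.\tag{7}$$

So if the $z$ examples of a block carry the $z$th roots of unity as weights, all labelings that split the block cancel. A block can only contribute a vector divisible by its size. We use the Chinese remainder theorem to make every vector in the encoding divisible by a large integer.

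The encoding of vertices below is Behrend's (1946), as used for Subset Sum by Abboud, Lewi and Williams (2014) and Abboud et al. (2019). We add the divisibility and the cancellation.

**Proposition 7.** *Fix $k\ge4$, $r\ge2$, $0<\alpha\le1/2$ and $\delta>0$. Let $L$ be a sufficiently large constant, $V=(k-3)L$ and $X=N^L$. In time $O(X^\delta)$ one can compute:*

- *an odd integer $m=O(X^{\alpha+\delta})$ and an integer $z^*=O(m)$;*
- *divisors $z_1,\dots,z_t$ of $m$, where $t=O(X^\delta)$;*
- *vectors $u_1,\dots,u_t\in\mathbb Z^{k-3}$ whose entries are at least $m$ and at most $O(X^{1-\alpha+\delta})$;*
- *a set $\mathcal T\subset\mathbb Z^{k-3}$ of size $O(1)$.*

*The cliques are in 1-to-1 correspondence with the sets $\mathcal I\subseteq[t]$ such that $\sum_{s\in\mathcal I}z_su_s\in\mathcal T$. Every such set has $\sum_{s\in\mathcal I}z_s=z^*$.*

*Proof.* **Encoding vertices**: Let $h=\lceil N^{1/L}\rceil$ and $\rho=\binom{V-1}{r-1}$. Identify the vertices of each part with distinct vectors $x\in\{0,\dots,h-1\}^L$, and put

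$$\phi(x)=\sum_{i=1}^Lx_i(\rho h)^{i-1}+|x|^2(\rho h)^L=O(N^{1+2/L}).$$

Suppose that $\phi(x^1)+\dots+\phi(x^\rho)=\rho\phi(x)$. No carries occur in the lowest $L$ digits, so $\sum_ix^i=\rho x$ and $\sum_i|x^i|^2=\rho|x|^2$. Thus $\sum_i|x^i-x|^2=0$, and every $x^i$ equals $x$.

**Choosing one item per group**: The *items* are the vertices and the edges, and their number is $t=O(N^r)$. The vertices of a part form a group, and so do the edges on a given set of $r$ parts. Number the groups $g=0,\dots,G-1$. Give each item of group $g$ the *tag* $G2^G+2^g$, and let $\omega=G^22^G+2^G-1$.

A set of items has tag sum $\omega$ if and only if it contains exactly one item from each group. Indeed, fewer than $G$ items give too small a sum, and more than $G$ give too large a sum. Moreover, $G$ powers of two add up to $2^G-1$ only if they are distinct.

**Combining the conditions**: Let $q_0$ be the least power of two above $(t+1)\omega$. By Bertrand's postulate, there are odd primes $q_1<\dots<q_L$ of size $O(N^{1+2/L})$ that exceed $\rho\max\phi$. Put $M=q_0q_1\cdots q_L$, and index the parts by pairs $(j,l)\in[k-3]\times[L]$.

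For each item $s$, define an integer vector $f_s\in[M,2M)^{k-3}$ by its residues. Modulo $q_0$, every entry is the tag of $s$. Modulo $q_l$, entry $j$ is

- $\phi(x)$, if $s$ is an edge that contains the vertex $x$ of part $(j,l)$;
- $-\rho\phi(x)$, if $s$ is the vertex $x$ of part $(j,l)$;
- $0$, otherwise.

Let $\mathcal T$ consist of the integer vectors in $[0,2GM)^{k-3}$ whose entries are $\omega$ modulo $q_0$ and $0$ modulo $q_1\cdots q_L$.

The moduli are large enough that the congruences for the tags and for $\phi$ imply equalities. So a set of items has its sum in $\mathcal T$ exactly when it contains one item per group and the chosen edges agree with the chosen vertices. Such sets are the cliques.

**Divisibility**: Put $m=q_1\cdots q_{\lfloor\alpha L\rfloor}$, so that $m^2\le M$. Obtain $z_s$ from $m$ by removing each factor $q_l$ for which $s$ meets some part $(j,l)$. At most $r$ factors are removed, and $z_s$ divides every entry of $f_s$. Let $u_s=f_s/z_s$. Its entries lie between $M/m\ge m$ and

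$$2Mq_L^r/m=O(N^{(1-\alpha)L+4r+5}).$$

Also, $m=O(N^{\alpha L+2})$. All the stated bounds hold once $L\ge(4r+5)/\delta$. Finally, $z_s$ depends only on the group of $s$, and we let $z^*$ be the sum of these values over the groups. ∎

We now build the rankings. Let $t'$ be the least power of two that is at least $t$, and let $A=t'm$. Item $s$ receives the block of examples

$$I_s=\{x\in[A]:x\equiv s\ (\mathrm{mod}\ t'),\ \ (m/z_s)\mid x\}.$$

The blocks are disjoint. Let $I$ be their union. Since $m$ is odd, the elements of $I_s$ represent each multiple of $m/z_s$ modulo $m$ exactly once.

**Definition 4.** Let $\pi_1$ be the identity. The other rankings are obtained from it by disjoint exchanges:

- $\pi_2$ exchanges each $x\in I$ with the *partner* $A+2x$.
- For $j\in[k-3]$, the ranking $\pi_{3+j}$ exchanges each $x\in I_s$ with the partner $x+t'u_{s,j}$.
- $\pi_3$ exchanges each $x\in P$ with $x+F$. Here $F$ is the least odd integer above all partners, and $P$ consists of all partners, together with $F$ if this is needed to make $|P|$ odd.

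The number of examples is any power of two $n\ge2F$.

The exchanges within each ranking are indeed disjoint. All partners exceed $A$, because $u_{s,j}\ge m$. In $\pi_{3+j}$, the residue of a partner modulo $t'$ determines $s$, and hence $x$. Note also that $|P|\le kA$.

For integers $R,\sigma$ and $f\in\mathcal T$, consider the AUC values that (1) assigns to $n_1=n/2$ and the rank sums

$$(R,\ R+\sigma,\ R-F|P|,\ R+t'f_1,\ \dots,\ R+t'f_{k-3}),\tag{8}$$

where $f_1,\dots,f_{k-3}$ now denote the entries of $f$. Let $w(R,\sigma,f)$ be the number of labelings, with any $n_1$, that have these AUC values.

**Proposition 8.** *With $n'=|I|+2|P|$,*

$$\sum_{R=0}^{n^2}\ \sum_{\sigma=0}^{2A^2}\ \sum_{f\in\mathcal T}\mathrm e(\sigma/m)\,w(R,\sigma,f)=\binom{n-n'}{n/2-|P|-z^*}\cdot\#\{\text{cliques}\}.\tag{9}$$

*Proof.* A labeling counted on the left has $\mathrm{AUC}_1-\mathrm{AUC}_3=F|P|/(n^2/4)$, which is a reduced fraction. By (1), $n^2/4$ divides $n_0n_1$. This forces $n_1=n/2$, so the rank sums of the labeling are given by (8).

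An exchange of $x<x'$ in $\pi_j$ contributes $(x'-x)(y_x-y_{x'})$ to $R_j-R_1$. Thus $R_3-R_1=-F|P|$ holds exactly when $\mathbf y$ is $0$ on $P$ and $1$ on $P+F$. For such a labeling, put $J=\{x\in I:y_x=1\}$. Then

$$R_2-R_1=\sum_{x\in J}(A+x)\le 2A^2,\qquad R_{3+j}-R_1=t'\sum_s|J\cap I_s|\,u_{s,j}.$$

The remaining $n-n'$ labels affect none of these differences. Since $m$ divides $A$, the left side of (9) equals

$$\sum_{\substack{J\subseteq I\\ \sum_s|J\cap I_s|u_s\in\mathcal T}}\binom{n-n'}{n/2-|P|-|J|}\prod_{x\in J}\mathrm e(x/m).$$

Group the sets $J$ according to the sizes $|J\cap I_s|$. As $x$ runs through $I_s$, the number $\mathrm e(x/m)$ runs through the $z_s$th roots of unity. By (7), the products in a group add up to $1$ if every $|J\cap I_s|$ is $0$ or $z_s$, and to $0$ otherwise. By Proposition 7, the surviving terms correspond to the cliques, and all of them have $|J|=z^*$. ∎

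**Theorem 3.** *Fix $k\ge4$, a rational $\beta\in(0,1]$ and $\gamma\ge1$, and put $B=\lceil n^\beta\rceil$. Suppose that some algorithm, given $k$ rankings and their AUC values, computes $w/2^n$ to within $2^{-B}$ in time $O((nB)^\gamma)$. Then for every $r\ge2$, every $\varepsilon>0$ and every sufficiently large multiple $V$ of $k-3$, the cliques of an $r$-uniform hypergraph with $V$ parts can be counted in time*

$$O\Bigl(N^{(1+\varepsilon)\frac{\gamma+2}{k-3}V}\Bigr).$$

*In particular, $\gamma<k-5$ would refute the hyperclique hypothesis. For $k\ge7$, so would an algorithm that computes $w$ exactly in time $O(n^{2k-10-\varepsilon})$.*

*Proof.* We may assume that $\varepsilon$ is rational. Apply Proposition 7 with $\alpha=\beta/(1+\beta)$ and $\delta=\alpha\varepsilon/3$. Let $n$ be the least power of two above $X^{(1-\alpha)(1+\varepsilon)}$. Then

$$B=\Theta(X^{\alpha(1+\varepsilon)}),\qquad nB=\Theta(X^{1+\varepsilon}),\qquad A=O(X^{\alpha+2\delta}),\qquad F=O(X^{1-\alpha+2\delta}).$$

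Hence $F=o(n)$, so Definition 4 applies for large $N$. Also, $A\log n=o(B)$.

In the binomial coefficient in (9), we have $n'=O(A)$, and the lower index is within $O(A)=o(n)$ of the middle. Consecutive nonzero binomial coefficients differ by a factor of at most $n$. The coefficient is therefore at least $2^nn^{-O(A)}=2^{n-o(B)}$.

Use the assumed algorithm to approximate each of the $O(n^2A^2)$ terms of (9), and compute the roots of unity to $B$ binary places. After division by the binomial coefficient, the total error is $2^{-B+o(B)}$. Rounding gives the number of cliques.

There are $O((nB)^2)$ terms. Each costs $O((nB)^\gamma)$, including the time to write the input and do the arithmetic. The total is $O(X^{(1+\varepsilon)(\gamma+2)})$, and $X=N^{V/(k-3)}$. The assertion about exact counting is the case $\beta=1$. ∎

## 7 Summary & Future Work

We have determined the size of the smallest recursion for the labelings compatible with $k$ AUC scores, for almost all queries and all interior answers. Whitehill's table is optimal in this model. Each further query costs a factor of $n^2$ for exact counting, and a factor of $n^{3/2}$ if half of the labelings may be lost. With cancellation, the factor for estimating the count to $B$ binary places is about $nB$.

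Theorem 1 is unconditional, but it concerns recursions. Theorem 3 concerns all algorithms, but it yields a lower bound only to the extent that counting hypercliques is hard, and it uses specially designed queries. It remains open to close the gap between the exponents $k-5$ and $k+2$. We also do not know whether the exponent $2k$ persists for DNNFs whose OR gates have disjoint inputs. Such circuits support exact counting, and our lower bound for them is only that of Proposition 6.
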